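# Prior Diffusion with Corrected Noise: Non-Log-Concave Sampling in Õ(κ) Gradient Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many gradients of $f$ are needed to sample from $p_*\propto e^{-f-g}$ when the prior term $g$ can be handled exactly and $p_*$ satisfies a log-Sobolev inequality (LSI). For general convex priors, the best bound we know of grows like $\sqrt d$. Without a prior, subpolynomial bounds are known, but polylogarithmic ones are impossible if $f$ only has a Lipschitz gradient. We show that both obstacles disappear when the derivative tensors of $f$, viewed as matrices, grow at most like a power of the factorial. The function $f$ may be non-convex and is accessed as a black box. For every convex prior, including nonsmooth penalties and hard constraints, $\kappa\,\mathrm{polylog}(\kappa d_*\Delta/\epsilon)$ gradient queries give total variation error $\epsilon$. Here $\kappa$ is the condition number, $d_*\le d$ is an effective dimension, and $\Delta$ is the initial KL divergence. From a warm start, a bound of the same form holds for non-convex priors with no derivative bounds. For Gevrey exponents above one, we prove a lower bound that matches up to logarithms. The main tool is a measure-preserving complex flow that produces a real, non-Gaussian noise. This noise cancels the discretization bias to any prescribed order, for all priors at once.

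## 1 Introduction

Drawing samples from a density known up to normalization is a basic task in Bayesian inference. The density usually has the form $p_*\propto e^{-f-g}$ on $\mathbb R^d$. The negative log-likelihood $f$ is smooth but expensive to evaluate, while the negative log-prior $g$ is tractable but may be nonsmooth.

In optimization, this structure is well understood. Under a Polyak–Łojasiewicz condition, proximal gradient descent needs $O(\kappa\log(1/\epsilon))$ gradients of $f$, whatever the dimension and the convex regularizer (Karimi et al., 2016). The sampling analogue of that condition is LSI. Freund et al. (2022) proposed to imitate the proximal step by integrating the prior exactly. Huang, Dong, Zou and Zhang (2024) analyzed this *Langevin algorithm with prior diffusion* under LSI. For a Gaussian prior, they replaced $d$ by $\mathrm{Tr}(H)$, where $(\nabla^2f)^2\preceq H$. Their bound is still polynomial in $\mathrm{Tr}(H)$ and $1/\epsilon$, and quadratic in the inverse LSI constant.

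Recent work has moved closer to the optimization rate. OpenAI (2026) proved that $d^{o(1)}$ queries suffice for well-conditioned log-concave targets, and Guo et al. (2026) extended this to LSI. Two gaps remain. First, Zhou and Suzuki (2026) proved that $\exp(\Omega(\log^{1/3}d))$ queries are necessary when only the Hessian is bounded, so a polylogarithmic rate requires a further hypothesis. Second, these algorithms need the whole potential to be smooth. For a general convex prior, the best dimension dependence we know of is $\sqrt d$ (Liu and Chewi, 2026). This leads to the question:

> *For smooth likelihoods, can non-log-concave sampling match proximal gradient descent up to logarithms, with the prior coming for free?*

We answer it positively. We keep the two stages of the prior diffusion algorithm, a gradient step on $f$ and an exact step on $g$, and we change the noise injected between them. Our contributions are as follows.

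- **A polylogarithmic rate.** Under LSI and a growth condition on the derivatives of $f$, we sample from a cold start with $\kappa\,\mathrm{polylog}(\kappa d_*\Delta/\epsilon)$ gradient queries, for every convex prior. To our knowledge, this is the first polylogarithmic bound for a class defined only by derivative bounds, even when $g=0$ and $f$ is strongly convex.
- **Arbitrary priors and optimality.** From a warm start, no convexity or quantitative smoothness of $g$ is needed. We also show that the linear dependence on $\kappa$ is optimal up to logarithms.
- **A nonlinear Hubbard–Stratonovich transformation.** We construct a random vector that decouples $f$ from the prior up to an error exponentially small in $N$, at a cost polynomial in $N$.

## 2 Related Work

**Biased samplers.** Vempala and Wibisono (2019) analyzed the unadjusted Langevin algorithm under LSI. Pedrotti and Whalley (2026) obtained a Wasserstein mixing time of order $\kappa\sqrt d/\epsilon$ for strongly log-concave targets. The split Gibbs sampler (Vono et al., 2022) separates $f$ from $g$ with a Gaussian auxiliary variable, but it targets a smoothed likelihood. Our construction can be read as a way of removing that bias.

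**Unbiased samplers.** The proximal sampler (Lee et al., 2021; Chen et al., 2022) reduces sampling under LSI to strongly log-concave subproblems. Its implementations give high accuracy with $\tilde O(\kappa\sqrt d)$ queries (Fan et al., 2023; Altschuler and Chewi, 2024). Chen et al. (2026) reached $\tilde O(\kappa d^{1/5})$. Liu and Chewi (2026) treat composite targets with the prior oracle used in our Theorem 4.1.

**Dimension-free samplers.** Besides the trace bounds and subpolynomial bounds above, polylogarithmic rates are known for special targets. For well-conditioned Gaussians, the complexity is of order $\log d$ (Chewi et al., 2023). Lee, Song and Vempala (2018) obtained a polylogarithmic Wasserstein guarantee for strongly log-concave sums of smooth ridge functions under an incoherence condition. Our result needs no ridge structure, incoherence or log-concavity.

Several of our ingredients have precedents. For quadratic $f$, the auxiliary variable is that of Hubbard (1959). Prescribing cumulants by a polynomial change of a Gaussian variable goes back to Cornish and Fisher (1938), and the use of complex Gaussians to suppress self-contractions is classical Wick calculus. Our argument that the noise is nearly real combines fast-phase averaging (Neishtadt, 1984) with a conjugation symmetry like that of Bender and Boettcher (1998). The outer loop of Algorithm 1 is the proximal sampler, and we average its errors along the exact chain, as Guo et al. (2026) do.

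## 3 Problem Setup and Preliminaries

**Notations.** We write $|\cdot|$ for the Euclidean or Hermitian norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_F$ for the Frobenius norm. The product $u\cdot v=\sum_i u_iv_i$ is bilinear, also for complex vectors. For a symmetric tensor $T$ of order $k$, let $T_{(j)}$ be its arrangement as a $d^j\times d^{k-j}$ matrix. For $\gamma\in\mathbb C^3$ and $\eta=(\eta_1,\eta_2,\eta_3)\in(\mathbb C^d)^3$, let $\gamma^\top\eta=\sum_a\gamma_a\eta_a$. A law $p$ satisfies $\alpha$-LSI if, for all $\mu$,
$$2\alpha\,\mathrm{KL}(\mu\|p)\le I(\mu\|p):=\mathbb E_\mu\left|\nabla\log\frac{d\mu}{dp}\right|^2 .$$

**Problem setup.** Let $p_*\propto e^{-f-g}$ with $f\in C^\infty(\mathbb R^d)$. We use exact real arithmetic and query $\nabla f$ only at real points. Fix $s\ge0$.

- **[A1]** The function $g:\mathbb R^d\to(-\infty,\infty]$ is closed and convex, and its domain has nonempty interior. We can sample from $\nu_{y,t}\propto\exp\left(-g(x)-|x-y|^2/(2t)\right)$.
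- **[A2]** For all $x$ and $1\le j<k$, we have $\|\nabla^kf(x)_{(j)}\|\le((k-1)!)^sL^{k/2}$.
- **[A3]** For some $d_*\ge1$, all $x$ and all $k\ge2$, we have $\|\nabla^kf(x)\|_F\le\sqrt{d_*}\,((k-1)!)^sL^{k/2}$.
- **[A4]** The target $p_*$ satisfies $\alpha$-LSI. Decreasing $\alpha$ if necessary, we assume $\kappa:=L/\alpha\ge1$.

For $g=0$ or a Gaussian prior, [A1] only asks for Gaussian samples. For $k=2$, [A2] is the usual $L$-smoothness. For $k=3$, it uses the norm of Chen and Gatmiry (2023). The case $s=1$ is an analyticity condition, and the Gevrey classes $s>1$ also contain compactly supported functions.

Assumption [A3] adds no restriction, since [A2] implies it with $d_*=d$. The quantity $d_*L^2$ plays the role of $\mathrm{Tr}(H)$. We combine the two bounds in one norm, defined for matrices $A$ and symmetric tensors $T$ by
$$\|A\|_\star=\max\{\|A\|,\ \|A\|_F/\sqrt{d_*}\},\qquad \|T\|_\star=\max_{1\le j<k}\|T_{(j)}\|_\star .$$

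**Prior diffusion with corrected noise.** Fix a step size $h$, an integer $N\ge3$ and a number $R\ge2$. Set $B=2(2N+3)^2$ and $\Omega=RNB$. For $t\in[0,1]$, define
$$a(t)=2\,\frac{\int_0^t(u(1-u))^{N+1}du}{\int_0^1(u(1-u))^{N+1}du},\qquad \gamma(t)=a(t)\,(1,\ i\cos\Omega t,\ i\sin\Omega t).\tag{1}$$
Given $x$, put
$$T_k=h^{k/2}\nabla^kf(x),\qquad \psi(w)=-\sum_{k=2}^N\frac{\lambda^k}{k!}T_k[w,\dots,w].$$
Consider the following equation in $(\mathbb C^d)^3$:
$$\dot\eta=\dot\gamma\otimes\nabla\psi(w),\qquad w=\gamma^\top\eta,\qquad \eta(0)=\xi.\tag{2}$$
We use only the Taylor coefficients of its solution, $\eta=\sum_n\lambda^n\eta^{(n)}$, which are polynomials in $\xi$. For independent $\xi\sim\mathcal N(0,I_{3d})$ and $G\sim\mathcal N(0,I_d)$, define
$$z(x,\xi)=\mathrm{Re}\sum_{n<N}\eta_1^{(n)}(1),\qquad Y=x-2h\nabla f(x)+\sqrt h\,\big(z(x,\xi)+G\big).\tag{3}$$
Let $q(x,\cdot)$ be the density of $Y$. Drawing $Y$ is our corrected gradient step.

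> **Algorithm 1 (convex prior, cold start).** Draw $x_0\sim\mu_0$. For $k=1,\dots,K$:
>
> 1. Draw $c\sim\mathcal N(x_{k-1},2hI)$ and $u_0\sim\nu_{c-2h\nabla f(x_{k-1}),\,2h}$.
> 2. For $j=1,\dots,S$, draw $y\sim q(u_{j-1},\cdot)$ (**Stage 1**) and then $u_j\sim\nu_{(c+y)/2,\,h}$ (**Stage 2**).
> 3. Set $x_k=u_S$.
>
> Return $x_K$.

> **Algorithm 2 (arbitrary prior, warm start).** Draw $X_0\sim\mu_0$.
>
> **Stage 1.** At time $0$ and at the times of a Poisson process of rate $1/h$, draw $Y\sim q(X_t,\cdot)$.
>
> **Stage 2.** Between these times, run the prior diffusion
> $$dX_t=-\Big(\nabla g(X_t)+\frac{X_t-Y}{2h}\Big)dt+\sqrt2\,dW_t .$$
> Return $X_\tau$.

**Main difficulties.** To motivate the construction, suppose that $q$ satisfied
$$\nabla_x\log q(x,y)=\nabla f(x)+\frac{y-x}{2h}.\tag{4}$$
Under the joint law $p_*(x)q(x,y)$, the conditional law of $x$ would then be $\nu_{y,2h}$, which does not involve $f$. The two stages would preserve $p_*$ for every prior.

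For quadratic $f$, Gaussian noise with covariance $2hI-4h^2\nabla^2f$ achieves (4). For general $f$, (4) prescribes every cumulant of $Y$, and an exact solution need not exist. We must therefore match logarithmically many cumulants. A term-by-term expansion has exponentially many terms, and those terms contain partial traces of the $T_k$ that grow with the dimension.

## 4 Theoretical Results

**Convergence from a cold start.** Our main result is the following.

**Theorem 4.1.** *Assume [A1]–[A4]. Let $\epsilon\in(0,1/2]$ and $\mathrm{KL}(\mu_0\|p_*)\le\Delta$ with $\Delta\ge1$. Put $\Lambda=\log(2\kappa d_*\Delta/\epsilon)$. With the parameters in Appendix B.2, the output of Algorithm 1 is within total variation distance $\epsilon$ of $p_*$. The algorithm uses*
$$O_s(\kappa\Lambda^{2s+11})\ \text{ gradient queries}\qquad\text{and}\qquad O_s(\kappa\Lambda^{2s+5})\ \text{ calls to the prior oracle}.$$

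The ambient dimension does not appear in this bound. In the worst case $d_*=d$, it enters only through the logarithm. By the lower bound of Zhou and Suzuki (2026), the theorem is false if [A2] and [A3] are assumed only for $k=2$.

Finitely many derivatives still give a small exponent. Suppose [A2] and [A3] are replaced by $\|\nabla^kf\|_\star\le L^{k/2}$ for $2\le k\le r$, where $r\ge4$. Then the same proof gives, for every convex prior, the query bound
$$\tilde O_r\Big(\kappa\,\big(\kappa\sqrt{d_*}/\epsilon\big)^{3/(r-3)}\Big).\tag{5}$$

**Convergence for arbitrary priors.** Given a warm start, we can drop convexity of the prior.

**Theorem 4.2.** *Let $g\in C^2(\mathbb R^d)$ be arbitrary, and suppose the diffusion in Algorithm 2 can be simulated. Assume [A2], [A3] and the Poincaré inequality $\alpha\mathrm{Var}_{p_*}(F)\le\mathbb E_{p_*}|\nabla F|^2$, with $\kappa=L/\alpha\ge1$. Let $\epsilon\in(0,1/2]$ and $\log(1+\chi^2(\mu_0\|p_*))\le\Delta_2$. With the parameters in Appendix B.3, Algorithm 2 reaches total variation error $\epsilon$ with*
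$$O_s\Big(\kappa\,\big(\Delta_2+\log(2\kappa d_*/\epsilon)\big)^{2s+10}\Big)$$
*gradient queries in expectation.*

**Optimality.** The additional smoothness does not permit a better power of $\kappa$. The proof hides mass in a small region, as in Zhou and Suzuki (2026).

**Theorem 4.3.** *Let $s>1$, let $\kappa$ be sufficiently large, and let $d\ge\log_2\kappa$. There is a family of targets satisfying [A1]–[A4] with $g=|x|^2/2$, $d_*=1$, $L/\alpha\le\kappa$ and $\mathrm{KL}(\mathcal N(0,I)\|p_*)\le\log\kappa$, for which total variation error $1/4$ requires $\Omega_s(\kappa/\log^4\kappa)$ queries to $(f,\nabla f)$.*

| Reference | Prior | Regularity of $f$ | Gradient queries |
|---|---|---|---|
| Vempala and Wibisono (2019) | none | bounded Hessian | $\tilde O(\kappa^2d/\epsilon^2)$ |
| Huang et al. (2024) | Gaussian | $(\nabla^2f)^2\preceq H$ | $\tilde O(\mathrm{Tr}(H)/(\alpha\epsilon)^2)$ |
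| Chen et al. (2026) | none | bounded Hessian | $\tilde O(\kappa d^{1/5})$ |
| Guo et al. (2026) | none | bounded Hessian | $\kappa(d+\kappa+1/\epsilon)^{o(1)}$ |
| Liu and Chewi (2026) | convex | bounded Hessian | $\tilde O(\kappa\sqrt d)$ |
| **Theorem 4.1** | convex | [A2] | $\tilde O(\kappa)$ |
| **Theorem 4.2** (warm start) | any $C^2$ | [A2] | $\tilde O(\kappa)$ |

*Table 1: Complexity for total variation error $\epsilon$, with initialization terms suppressed. The bound of Liu and Chewi is quoted for strongly log-concave targets. The other rows hold under LSI. In the last two rows, $L$ is the constant in [A2].*

### 4.1 Proof sketch

**Construction of the noise.** Both upper bounds follow from an approximate form of (4).

**Lemma 4.4.** *There is a universal $c_0>0$ with the following property. Suppose that, at every $x$,*
$$\|T_k\|_\star\le\theta^k\quad(2\le k\le N),\qquad \theta^2\le\frac{c_0}{R^3N^2(N+\log d_*)}.\tag{6}$$
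*Then the following hold for every $x$.*

1. *The error $\delta(x,y)=\nabla_x\log q(x,y)-\nabla f(x)-(y-x)/(2h)$ satisfies $h\,\mathbb E|\delta(x,Y)|^2\le d_*R^{-2N}$.*
2. *We have $(\mathbb E\|\nabla_xY\|^2)^{1/2}\le1.01$.*
3. *The vector $z(x,\xi)$ can be computed to within $R^{-N}$ using $O(N^6)$ gradient queries.*

The proof rests on three observations.

First, the curve is *null*: $\gamma\cdot\gamma=0$. As a result, the flow (2) preserves volume and an energy, and $\mathbb E P(w)=P(0)$ for every polynomial $P$ at every time. This cancels all the partial traces at once.

Second, the mean of $\nabla^j\psi(w)$ is therefore known exactly, and a matrix Poincaré inequality bounds its fluctuation in terms of $\nabla^{j+1}\psi(w)$. Induction gives dimension-free bounds on the coefficients of the Jacobian of the flow.

Third, complex conjugation acts on $\gamma$ by shifting its phase by $\pi$. The amplitude $a$ varies slowly compared with the rotation, so $\eta_1(1)$ hardly depends on the phase. It is therefore nearly real.

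**From the noise to convergence.** The inner loop of Algorithm 1 nearly preserves the conditional law needed by the proximal sampler. It also contracts in Wasserstein distance. This gives the following bound.

**Lemma 4.5.** *Assume [A1], [A4], (6), $\alpha h\le1$ and $\mathrm{KL}(\mu_0\|p_*)\le\Delta$. With $z$ computed as in Lemma 4.4, the total variation error of Algorithm 1 is at most*
$$\sqrt{\tfrac12\Delta e^{-\alpha hK}}+K\left[\Big(\frac23\Big)^S\sqrt{\frac{\Delta+d_*}{\alpha h}}+S\sqrt{d_*}\,R^{-N}\right].$$

### 4.2 Discussion on specific examples

**Generalized linear models.** Let $f(x)=\sum_i\phi_i((Ax)_i)$, where $|\phi_i^{(k)}|\le b^k((k-1)!)^s$ for $k\ge2$. Then
$$\nabla^kf_{(j)}=(A^\top)^{\otimes j}\,\Sigma\,A^{\otimes(k-j)},$$
where $\Sigma$ is a flattening of a diagonal tensor and has norm $\max_i|\phi_i^{(k)}|$. Hence [A2] and [A3] hold with $L=b^2\|A\|^2$ and $d_*=\|A\|_F^2/\|A\|^2$. The logistic loss and the non-convex loss $\log(1+t^2)$ both qualify with $s=1$. They can be combined with an $\ell_1$ penalty or a convex constraint.

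**Gaussian mixtures.** Let $p_*=P*\mathcal N(0,I)$, where $P$ is supported in the ball of radius $R_\mu$. Take $g=|x|^2/2$. Then $-\nabla^kf$ is the $k$-th cumulant tensor of a reweighting of $P$. The moment–cumulant formula bounds its Frobenius norm by $2^{k-1}(k-1)!R_\mu^k$, so we can take $s=1$, $d_*=1$ and $L=4R_\mu^2$.

The LSI constant has a lower bound depending only on $R_\mu$ (Chen et al., 2021). Starting from $\mathcal N(0,I)$, LSI bounds the initial KL divergence by $R_\mu^2/(2\alpha)$. The complexity is thus polylogarithmic in $1/\epsilon$ and independent of both $d$ and the number of components. The bound of Huang et al. (2024) for this example is quartic in the number of components.

**Unstructured likelihoods.** Let $f=f_0*\mathcal N(0,\sigma^2I)$, where $f_0$ is any function with $\|\nabla^2f_0\|\le L_0$. For independent standard Gaussians $Z,Z'$ and $V=Z+iZ'$, integration by parts gives
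$$\nabla^kf(x)=\sigma^{2-k}\,\mathbb E\big[\nabla^2f_0(x+\sigma Z)\otimes V^{\otimes(k-2)}\big].$$
By symmetry, we may place one Hessian index on each side of a flattening. Cauchy–Schwarz and the bound $\mathbb E|M[V^{\otimes j}]|^2\le2^jj!\|M\|_F^2$ then give [A2] with $s=1/2$ and $L=\max\{L_0,2/\sigma^2\}$.

## 5 Conclusions and Future Work

For likelihoods satisfying [A2], composite sampling under LSI has the gradient complexity of proximal gradient descent, up to logarithms. The result uses higher-order smoothness, and some hypothesis beyond a bounded Hessian is unavoidable. We have not optimized the logarithmic exponents or the numerical conditioning of the finite differences. Two questions remain open here: whether Theorem 4.2 holds from a cold start under LSI, and whether general convex priors admit a subpolynomial rate when only the Hessian of $f$ is bounded.

## A Proof of Lemma 4.4

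Rescale $x$ by $\sqrt h$, so that $h=1$ and $T_k=\nabla^kf(x)$. For a vector field $M$ in the variable $\xi$, let $\nabla^*M=\xi\cdot M-\mathrm{div}_\xi M$. We apply $\nabla^*$ to matrices column by column. For polynomial $M$, Gaussian integration by parts gives
$$\mathbb E[\nabla_\xi F\cdot M]=\mathbb E[F\,\nabla^*M].$$
In particular, $\mathbb E\nabla^*M=0$.

### A.1 Identities along null curves

A *null curve* is a $C^1$ map $\gamma:[t_0,t_1]\to\mathbb C^3$ with $\gamma(t_0)=0$ and $\gamma\cdot\gamma\equiv0$. It also satisfies $\gamma\cdot\dot\gamma\equiv0$. In A.1 and A.2, we consider (2) for an arbitrary null curve, with $\eta(t_0)=\xi$.

For $\xi$ in a bounded set and small $|\lambda|$, the solution exists on the whole interval. It is holomorphic in $(\lambda,\xi)$ and smooth in $x$. Every identity for these solutions is therefore an identity between their Taylor coefficients in $\lambda$. Expectations of series are taken coefficient by coefficient.

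Let $J=\nabla_\xi\eta$ and $\mathcal H_t(\eta)=\frac12\eta\cdot\eta-\psi(\gamma(t)^\top\eta)$.

**Lemma A.1.** *At every time, $\mathcal H_t(\eta)=\frac12\xi\cdot\xi$ and $\det J=1$. For every holomorphic vector field $U(\xi)$,*
$$\nabla^*(J^{-1}U)=\nabla\mathcal H_t(\eta)\cdot U-\mathrm{tr}(J^{-1}\nabla_\xi U).\tag{7}$$
*Moreover, $\mathbb E P(w)=P(0)$ for every polynomial $P$ on $\mathbb C^d$.*

*Proof.* Along the flow,
$$\frac{d}{dt}\mathcal H_t(\eta)=(\dot\gamma^\top\eta)\cdot\nabla\psi-\nabla\psi\cdot\big(\dot\gamma^\top\eta+(\gamma\cdot\dot\gamma)\nabla\psi\big)=0 .$$
The divergence of the vector field in (2) is $(\gamma\cdot\dot\gamma)\,\mathrm{tr}\nabla^2\psi=0$, so $\det J=1$.

Differentiating the energy identity in $\xi$ gives $\xi=J^\top\nabla\mathcal H_t(\eta)$. Since $J^{-1}$ is the adjugate of a Jacobian, Piola's identity gives $\sum_i\partial_i(J^{-1})_{ia}=0$. These two facts yield (7).

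Finally, write $P(w)-P(0)=w\cdot b(w)$ for a polynomial vector field $b$, and take $U=\gamma\otimes b(w)$. The trace in (7) equals $(\gamma\cdot\gamma)\,\mathrm{div}\,b=0$. Also,
$$\nabla\mathcal H_t\cdot U=(\eta-\gamma\otimes\nabla\psi)\cdot(\gamma\otimes b)=w\cdot b(w).$$
Taking expectations in (7) completes the proof. ∎

### A.2 Bounds on the coefficients

For a matrix-valued series $F=\sum_n\lambda^nF^{(n)}(\xi)$ and $m\le N$, set
$$[F]_m=\sum_{n=0}^mR^n\,\big\|\,\|F^{(n)}\|\,\big\|_{L^{4N/n}},$$
with $L^\infty$ for $n=0$. Define $[F]_{\star,m}$ in the same way using $\|\cdot\|_\star$, also for tensor-valued series. We omit $m$ when $m=N$. Hölder's inequality gives $[FF']_{\star,m}\le[F]_{\star,m}[F']_m$. If $F^{(0)}=0$, the last factor can be replaced by $[F']_{m-1}$.

Let $D=\lambda\nabla_x$. Since $\nabla_xT_k=T_{k+1}$, differentiating at fixed $w$ gives
$$(D\psi)(w)=\nabla\psi(w)+\lambda^2T_2w\pmod{\lambda^{N+1}}.\tag{8}$$

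**Lemma A.2.** *Assume (6). Let $\gamma$ be a null curve with $|\gamma|\le10$ and length $\ell\le400RN^3$. Then, at every time,*
$$[J-I]_\star\le0.04,\qquad [D\eta]_\star\le0.004 .$$

*Proof.* Let $\rho=R\theta$, and let $\beta=C\sqrt{N+\log d_*}\ge1$ be the constant in Lemma C.1. For small enough $c_0$, condition (6) gives
$$40\beta\rho\le1,\qquad \ell\rho^2\le10^{-3}.$$
Put $A_j=\nabla^j\psi(w)$ for $j\ge2$. These series have no constant term, and $A_{N+1}=0$. By Lemma A.1, $\mathbb EA_j=-\lambda^jT_j$ for $2\le j\le N$.

By the chain rule, the block row formed by the matrices $\partial_{\xi_i}(A_j)_{(l)}$, where $i$ runs over all $3d$ coordinates, equals $(A_{j+1})_{(l)}(I\otimes\nabla_\xi w)$ up to a permutation of columns. Similarly, the block column equals $(I\otimes\nabla_\xi w)^\top(A_{j+1})_{(l+1)}$ up to a permutation of rows. Applying Lemma C.1 to each coefficient, followed by Hölder's inequality, gives
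$$[A_j]_{\star,m}\le\rho^j+\beta\,[A_{j+1}]_{\star,m}\,[\nabla_\xi w]_{m-1}.\tag{9}$$

We prove $\sup_t[J-I]_{\star,m}\le0.04$ by induction on $m$. The case $m=0$ is trivial. If the bound holds for $m-1$, then $[J]_{m-1}\le2$ and $[\nabla_\xi w]_{m-1}\le20$. Iterating (9) gives
$$[A_2]_{\star,m}\le\sum_{j\ge2}\rho^j(20\beta)^{j-2}\le2\rho^2 .$$
Since $\dot J=(\dot\gamma\gamma^\top\otimes A_2)J$, we obtain
$$[J-I]_{\star,m}\le10\ell\cdot2\rho^2\cdot2\le0.04 .$$

Next, (8) shows that, modulo $\lambda^{N+1}$,
$$\frac d{dt}D\eta=(\dot\gamma\gamma^\top\otimes A_2)D\eta+\dot\gamma\otimes(A_2+\lambda^2T_2),\qquad D\eta(t_0)=0 .$$
The finite number $u=\sup_t[D\eta]_\star$ therefore satisfies $u\le\ell\rho^2(20u+3)$. Hence $u\le0.004$. ∎

### A.3 The imaginary part

Now let $\gamma$ be the curve (1), and put $\zeta=\sum_{n<N}\eta_1^{(n)}(1)$, so that $z=\mathrm{Re}\,\zeta$.

**Lemma A.3.** *The curve (1) satisfies the hypotheses of Lemma A.2, and*
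$$\big\|\,\|\mathrm{Im}\nabla_\xi\zeta\|_\star\big\|_{L^4}\le0.1R^{-N}.$$

*Proof.* Extend $a$ by $0$ to the left and by $2$ to the right. Then $a\in C^{N+1}(\mathbb R)$. On $[0,1]$, it is a polynomial of degree $2N+3$ bounded by $2$. Markov's inequality for polynomials gives $|a^{(j)}|\le2B^j$ for $j\le N+1$.

For a real phase $\phi$ and a complex function $b\in C^1[-1,2]$ with $b(-1)=0$, consider the null curve
$$b(t)\big(1,\ i\cos(\Omega t+\phi),\ i\sin(\Omega t+\phi)\big),\qquad -1\le t\le2 .$$
For its flow, define $\Gamma(b,\phi)=\sum_{1\le n<N}\nabla_\xi\eta_1^{(n)}(2)$. This is a continuous polynomial in $b\in C^1$ and a trigonometric polynomial in $\phi$. Write $\Gamma(\phi)=\Gamma(a,\phi)$. In this proof, we measure $\Gamma$ by the $L^4$ norm of $\|\Gamma\|_\star$.

For $b=a$, the flow is constant before time $0$, and its first block is constant after time $1$. Thus $\nabla_\xi\zeta-\Gamma(0)$ is the real matrix $(I,0,0)$. Translating time also gives
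$$\Gamma(\phi+\Omega\tau)=\Gamma(a(\cdot-\tau),\phi)\qquad\text{for real }|\tau|<1 .$$
Put $a_\tau=\sum_{j\le N}a^{(j)}(-\tau)^j/j!$. As $C^1$-valued functions of $\tau$, the maps $a_\tau$ and $a(\cdot-\tau)$ have the same derivatives at $0$ up to order $N$. Therefore
$$\Omega^N\partial_\phi^N\Gamma(\phi)=\partial_\tau^N\Gamma(a_\tau,\phi)\big|_{\tau=0}.$$

For complex $|\tau|\le1/B$, we have $|a_\tau|\le2e$ and $|\dot a_\tau|\le2eB$. The corresponding null curve has norm at most $2\sqrt2e<10$. Since $\Omega\ge6B$, its length is at most
$$6e(\sqrt2B+\Omega)\le21\Omega\le400RN^3 .$$
Taking $\tau=\phi=0$ proves the first claim. For all these $\tau$, Lemma A.2 bounds the norm of $\Gamma(a_\tau,\phi)$ by $0.04$. Cauchy's estimate then bounds the norm of $\partial_\phi^N\Gamma$ by
$$0.04\,N!\,(B/\Omega)^N\le0.04R^{-N}.$$
Hence, for $k\ne0$, the Fourier coefficient $\widehat\Gamma(k)$ has norm at most $0.04R^{-N}|k|^{-N}$.

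Since $\xi$, $a$ and the $T_k$ are real, $\overline{\Gamma(0)}=\Gamma(\pi)$. Consequently,
$$i\,\mathrm{Im}\,\Gamma(0)=\tfrac12\big(\Gamma(0)-\Gamma(\pi)\big)=\sum_{k\text{ odd}}\widehat\Gamma(k).$$
The second claim follows from $\sum_{k\text{ odd}}k^{-2}=\pi^2/4<2.5$. ∎

### A.4 The score identity

All quantities are now evaluated at $t=1$, where $\gamma_1=2$. Let $\mathbf e=(1,0,0)$. Define the $3d\times d$ matrix series
$$U=D\eta+\tfrac12\mathbf e\otimes I-\lambda^2\gamma\otimes T_2,\qquad M=J^{-1}U .$$
Lemma A.2 and $R\theta\le1/40$ give $[U]\le0.52$. The Neumann series gives $[J^{-1}]\le1/0.96$. Thus $[M]\le1$.

Apply (7) to the columns of $U$. The trace terms equal $D\log\det J=0$. Differentiating the energy identity in $x$ gives $(D\eta)^\top\nabla\mathcal H_1=(D\psi)(w)$. Using (8) and $\gamma\cdot\gamma=0$, we obtain
$$\nabla^*M=(D\psi)(w)+\big(\tfrac12\eta_1-\nabla\psi(w)\big)-\lambda^2T_2w=\tfrac12\eta_1\pmod{\lambda^{N+1}}.\tag{10}$$
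The first block of $JM=U$ reads
$$(\nabla_\xi\eta_1)M=D\eta_1+\tfrac12I-2\lambda^2T_2.\tag{11}$$

Let $\widetilde M=\sum_{n<N}M^{(n)}$ and $\mathsf m=\mathrm{Re}\,\widetilde M$. Sum the coefficients of order less than $N$ in (10) and (11), and take real parts. This gives
$$\nabla^*\mathsf m=\tfrac12z,\qquad(\nabla_\xi z)\,\mathsf m=\nabla_xz+\tfrac12I-2T_2+\mathcal R,\tag{12}$$
where
$$\mathcal R=\mathrm{Re}\Bigg[\sum_{\substack{n,n'<N\\ n+n'\ge N}}\nabla_\xi\eta_1^{(n)}M^{(n')}-(D\eta_1)^{(N)}\Bigg]+(\mathrm{Im}\nabla_\xi\zeta)(\mathrm{Im}\,\widetilde M).$$
Every term of the double sum has $n\ge1$, and all the exponents $4N/n$ in our seminorms are at least $4$. Lemmas A.2 and A.3 therefore give
$$\big\|\,\|\mathcal R\|_\star\big\|_{L^2}\le R^{-N}\big([J-I]_\star[M]+[D\eta]_\star+0.1[M]\big)\le R^{-N}.\tag{13}$$

The matrix $\nabla_xY=I-2T_2+\nabla_xz$ does not depend on $G$. The $L^2$ norm of its operator norm is at most $1+2\theta^2+[D\eta]\le1.01$. This proves part 2.

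The density $q(x,\cdot)$ is a mixture of unit Gaussians whose centers are polynomial in $\xi$ and smooth in $x$. It is therefore positive and smooth. By (12),
$$\nabla_xY=\tfrac12I+(\nabla_\xi z)\,\mathsf m-\mathcal R .$$
Let $\varphi\in C_c^\infty(\mathbb R^d;\mathbb R^d)$. Integrating by parts in $G$ for the first and third terms, and in $\xi$ for the second, gives
$$\int\varphi(y)\cdot\nabla_xq(x,y)\,dy=\mathbb E\,\mathrm{tr}\big(\nabla\varphi(Y)\nabla_xY\big)=\mathbb E\Big[\varphi(Y)\cdot\Big(\frac{G+z}2-\mathcal R^\top G\Big)\Big].$$
By (3), $(G+z)/2=\nabla f(x)+(Y-x)/2$. Hence $\delta(x,Y)=-\mathbb E[\mathcal R^\top G\mid Y]$. Jensen's inequality and (13) give
$$\mathbb E|\delta(x,Y)|^2\le\mathbb E\|\mathcal R\|_F^2\le d_*R^{-2N}.$$
This proves part 1.

### A.5 The query cost

Let $\mathcal V_n$ be the span of the functions $t^je^{ik\Omega t}$ on $[0,1]$ with $0\le j\le n(2N+4)$ and $|k|\le n$. We have $\eta^{(0)}=\xi$ and $\eta^{(1)}=0$. For $n\ge2$, we have $\dot\eta^{(n)}=\dot\gamma\otimes F_n$, where $F_n$ is the coefficient of $\lambda^n$ in $\nabla\psi(w)$.

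This coefficient is a linear combination of terms $T_k[\cdot,w^{(j_1)},\dots,w^{(j_{k-1})}]$ with $k+\sum_lj_l=n$. By induction, the entries of $F_n$, $\eta^{(n)}$ and $w^{(n)}$ lie in $\mathcal V_{n-1}$, $\mathcal V_n$ and $\mathcal V_{n+1}$, respectively. Choose $\dim\mathcal V_N=O(N^3)$ times at which evaluation determines an element of $\mathcal V_N$. The values of $F_n$ at these times determine $\eta^{(n)}$ by interpolation and exact integration.

To evaluate $F_n$ at one time, write $\sum_{j\le n-2}\lambda^jw^{(j)}=P(\lambda)+iQ(\lambda)$, where $P$ and $Q$ have real coefficients. For real $u$, let $c(u)$ be the Taylor coefficient of $\lambda^{n-1}$ in
$$\lambda\mapsto\nabla f\big(x+\lambda P(\lambda)+u\lambda Q(\lambda)\big).$$
Then $c$ is a polynomial of degree at most $n-1$, and $F_n=-c(i)$. It is determined by $n$ real values of $u$. Each such value of $c$ is a limit of finite differences using $n$ real gradient queries. Summing over $n<N$ and over the chosen times gives $O(N^6)$ queries.

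It remains to choose the finite-difference spacing. On bounded inputs, each finite difference has error at most a constant times the spacing. The constant involves $f$ only through derivatives of orders $2,\dots,N$, which (6) bounds uniformly. The exact computation is a finite composition of polynomial maps with uniformly bounded coefficients. Thus the final error is at most $C(N,R,|\xi|)$ times the spacing. A sufficiently small spacing gives error at most $R^{-N}$ without changing the number of queries. This proves part 3 and completes the proof of Lemma 4.4. ∎

## B Convergence under Functional Inequalities

### B.1 Proof of Lemma 4.5

Rescale so that the step size is $1$. The LSI constant becomes $\bar\alpha=\alpha h$. We first suppose that $z$ is computed exactly. Fix $c$ and define
$$\pi_c(x)\propto p_*(x)e^{-|x-c|^2/4}.$$
Let $P_c$ be the kernel of one inner iteration.

*Approximate invariance.* Under the joint law $\pi_c(x)q(x,y)$, the density of $x$ given $y$ relative to $\nu_{(c+y)/2,1}$ is proportional to
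$$q(x,y)\exp\big(-f(x)+|x-y|^2/4\big).$$
Its logarithmic gradient in $x$ is $\delta(x,y)$. Drawing $x$ from this true conditional law would preserve $\pi_c$. Lemmas C.2 and 4.4 therefore give
$$\mathrm{TV}(\pi_cP_c,\pi_c)\le\tfrac12\sqrt{d_*}\,R^{-N}.\tag{14}$$

*Contraction.* Lemma C.2 gives $W_1(\nu_{u,1},\nu_{u',1})\le|u-u'|$. Couple two chains using the same $(\xi,G)$. By part 2 of Lemma 4.4, the expected distance between their Stage 2 centers is at most $0.51|x-x'|$. Hence $P_c$ contracts $W_1$ by the factor $0.51$.

Conditioning instead on $\xi$ alone and comparing unit Gaussians gives
$$\mathrm{TV}\big(P_c(x,\cdot),P_c(x',\cdot)\big)\le\frac{1.01}{\sqrt{2\pi}}|x-x'| .$$
Combining these bounds with (14), we obtain, for every initial law $\hat\nu$,
$$\mathrm{TV}(\hat\nu P_c^S,\pi_c)\le(2/3)^SW_1(\hat\nu,\pi_c)+\tfrac S2\sqrt{d_*}\,R^{-N}.\tag{15}$$
The computed value of $z$ is independent of $G$. Its error therefore adds at most $R^{-N}/\sqrt{2\pi}$ in total variation per inner iteration.

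*Initialization of the inner loop.* For $\hat\nu=\nu_{c-2\nabla f(x),2}$, the logarithmic gradient of $\pi_c/\hat\nu$ at $x'$ is $\nabla f(x)-\nabla f(x')$. By Lemma C.2,
$$W_1(\hat\nu,\pi_c)\le2\Big(\int|\nabla f(x')-\nabla f(x)|^2\,\pi_c(dx')\Big)^{1/2}.\tag{16}$$

*The outer loop.* Let $(X_k)$ be the exact chain that draws $c\sim\mathcal N(X_{k-1},2I)$ and then $X_k\sim\pi_c$. Let $\mu_k$ be its laws. Lemma C.3 and data processing give
$$\mathrm{KL}(\mu_k\|p_*)\le(1+2\bar\alpha)^{-k}\Delta\le e^{-\bar\alpha k}\Delta.\tag{17}$$
LSI implies the Poincaré inequality and the transport inequality $W_2^2(\mu,p_*)\le2\,\mathrm{KL}(\mu\|p_*)/\bar\alpha$ (Bobkov et al., 2001). Since $\|\nabla^2f\|_\star\le\theta^2$, we obtain
$$\|\nabla f(X_k)-\mathbb E_{p_*}\nabla f\|_{L^2}\le\theta^2\big(\sqrt{2\Delta/\bar\alpha}+\sqrt{d_*/\bar\alpha}\big).$$
As $\theta\le1/80$, the right side of (16), averaged along the exact chain, is at most $\sqrt{(\Delta+d_*)/\bar\alpha}$.

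Let $\bar Q$ and $Q$ be the exact and implemented outer kernels. Telescoping gives
$$\mathrm{TV}(\mu_0Q^K,\mu_K)\le\sum_{k<K}\mathrm{TV}(\mu_kQ,\mu_k\bar Q).$$
By (15) and (16), each summand is at most the bracket in the statement of the lemma. Pinsker's inequality and (17) give the remaining term. ∎

### B.2 Proof of Theorem 4.1

Choose
$$R=2,\qquad N=S=\lceil C_s\Lambda\rceil,\qquad h=\frac{c_0}{16LN^{2s+3}},\qquad K=\Big\lceil\frac1{\alpha h}\log\frac{2\Delta}{\epsilon^2}\Big\rceil .$$
By [A2] and [A3], we have $\|T_k\|_\star\le\theta^k$ for $2\le k\le N$, with
$$\theta^2=N^{2s}Lh=\frac{c_0}{16N^3}.$$
Since $N\ge\log d_*$, condition (6) holds.

The first term in Lemma 4.5 is at most $\epsilon/2$. Since $K=O(\kappa N^{2s+4})$, the second is at most
$$C(\kappa d_*\Delta)^2N^{3s+6}(2/3)^N .$$
This is at most $\epsilon/2$ when $C_s$ is large enough. The algorithm makes $K(S+1)$ prior calls and $O(KSN^6)$ gradient queries, which proves the theorem.

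For (5), take $N=r$ and choose $h$ so that $\theta^2=Lh$ gives equality in the second condition of (6). Keep the formula for $K$, so that $K=O_r(\kappa R^3\Lambda^2)$. Take $S=\lceil C_r(\Lambda+\log R)\rceil$, which makes the contraction term at most $\epsilon/4$. The last error term is
$$O_r\big(\kappa\sqrt{d_*}\,\Lambda^2(\Lambda+\log R)\,R^{3-r}\big).$$
It is at most $\epsilon/4$ for $R=C_r'(\kappa\sqrt{d_*}\Lambda^3/\epsilon)^{1/(r-3)}$ with $C'_r$ large enough. ∎

### B.3 Proof of Theorem 4.2

Take $R=2$ and $N=\lceil C_s(\Delta_2+\log(2\kappa d_*/\epsilon))\rceil$. Define $h$ from $N$ as in B.2, and set
$$\tau=\frac2\alpha\big(\Delta_2+2\log(1/\epsilon)\big).$$
Rescale space and time so that the step size is $1$. The Poincaré inequality then holds with $\bar\alpha=\alpha h\le1$, and the running time is $\bar\tau=\tau/h=O(\kappa N^{2s+4})$.

Let $\Pi(x,y)=p_*(x)q(x,y)$. Consider the ideal process obtained by adding $\delta(X_t,Y)$ to the drift in Algorithm 2. Its drift is $\nabla_x\log\Pi$. For fixed $y$, both the ideal and the actual diffusion have a locally Lipschitz gradient drift and a finite reversible measure, so neither explodes. The ideal process is reversible for $\Pi$, with Dirichlet form
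$$\mathcal E(F)=\mathbb E_\Pi|\nabla_xF|^2+\mathbb E_\Pi\mathrm{Var}(F\mid X).$$

Integration by parts in $G$ gives $\nabla_x\log q(x,Y)=\mathbb E[(\nabla_xY)^\top G\mid Y]$. This vector is centered, and its covariance is at most $1.01^2I$ by Lemma 4.4. For $\bar F(x)=\mathbb E[F\mid X=x]$, we have
$$\nabla\bar F=\mathbb E[\nabla_xF\mid X]+\mathrm{Cov}(F,\nabla_x\log q\mid X).$$
The variance decomposition and the Poincaré inequality give
$$\mathrm{Var}_\Pi F\le\mathbb E\mathrm{Var}(F\mid X)+\frac{2\mathbb E|\nabla_xF|^2+3\mathbb E\mathrm{Var}(F\mid X)}{\bar\alpha}\le\frac4{\bar\alpha}\mathcal E(F).$$
Started from $\mu_0(x)q(x,y)$, the ideal process therefore has total variation error at most $\frac12e^{\Delta_2/2-\bar\alpha\bar\tau/4}=\epsilon/2$.

By Girsanov's theorem with localization, the KL divergence of the ideal path law relative to the actual one, from a common starting point, is at most
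$$\frac14\,\mathbb E_{\rm ideal}\int_0^{\bar\tau}|\delta(X_t,Y_t)|^2dt .$$
By stationarity and Lemma 4.4, its average over starting points drawn from $\Pi$ is at most $\bar\tau d_*4^{-N}/4$. We apply Pinsker's inequality, and then Cauchy–Schwarz to change the initial law. The resulting total variation distance is at most
$$2^{-N}\sqrt{e^{\Delta_2}\bar\tau d_*/8}.$$
Inexact computation of $z$ adds at most $(1+\bar\tau)2^{-N}$. These two terms sum to at most $\epsilon/2$ for large $C_s$. The expected number of queries is $O(N^6(1+\bar\tau))$, as claimed. ∎

### B.4 Proof of Theorem 4.3

For $s>1$, there is a Gevrey function $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and satisfies $|\chi^{(k)}|\le C_s^k(k!)^s$. For $n\le d$ and $u\in\{\pm1\}^n$, define
$$f_u(x)=-(n+4)(\log2)\prod_{i=1}^n\chi(nu_ix_i).$$
The tensor $\nabla^kf_u$ has at most $n^k$ nonzero entries, each of size at most $(n+4)(C_sn)^k(k!)^s$. Hence [A2] and [A3] hold with $d_*=1$ and $L=C_s'n^4$.

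The Holley–Stroock principle states that a perturbation of oscillation $b$ reduces the LSI constant by at most a factor $e^b$ (Bakry et al., 2014). Thus we can take $\alpha=2^{-n-4}$. The KL divergence of $\mathcal N(0,I)$ relative to the target is at most $(n+4)\log2$.

Let $O_u=\{x:u_ix_i>0\text{ for }i\le n\}$. The Gaussian measure of the set where $u_ix_i\ge1/n$ for all $i\le n$ is at least
$$2^{-n}(1-0.8/n)^n\ge0.2\cdot2^{-n}.$$
So $O_u$ has unnormalized mass at least $3.2$, while its complement has mass at most $1$. The target gives $O_u$ probability at least $3/4$.

Choose $u$ uniformly at random, and run a $Q$-query algorithm against $f=0$. The sets $O_u$ are disjoint, so a query or the output lies in $O_u$ with probability at most $(Q+1)2^{-n}$. Outside this event, the run against $f_u$ is identical and its output misses $O_u$. Error $1/4$ therefore forces $Q+1\ge2^{n-1}$. Taking the largest $n$ with $C_s'n^42^{n+4}\le\kappa$ completes the proof. ∎

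## C Auxiliary Lemmas

**Lemma C.1 (matrix Poincaré inequality).** *Let $F(\xi)$ be a polynomial in a standard Gaussian vector, with values in complex symmetric tensors of order $k$, where $2\le k\le N$. Let $\sigma(\xi)$ be the largest $\star$-norm of a block row or block column of $(\partial_iF_{(j)}(\xi))_i$, over $1\le j<k$. For $1\le r\le4N$,*
$$\big\|\,\|F-\mathbb EF\|_\star\big\|_{L^r}\le C\sqrt{N+\log d_*}\;\|\sigma\|_{L^r}.$$

*Proof.* Let $\xi'$ be an independent copy of $\xi$, and set $X=\sum_i\xi_i'\,\partial_iF(\xi)$. The Maurey–Pisier inequality, valid for any norm, bounds the left side by $\frac\pi2\|\,\|X\|_\star\|_{L^r}$ (Pisier, 1986).

Condition on $\xi$ and put $p=4N+\log d_*$. The noncommutative Khintchine inequality (Lust-Piquard, 1986) bounds $(\mathbb E\|X_{(j)}\|_{S_p}^p)^{1/p}$ by $C\sqrt p$ times the larger Schatten $p$-norm of the corresponding block row and block column. Every matrix satisfies
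$$\|A\|^p\le\|A\|_{S_p}^p\le\|A\|^{p-2}\|A\|_F^2\le d_*\|A\|_\star^p .$$
Gaussian moment comparison also gives $(\mathbb E\|X\|_F^p)^{1/p}\le\sqrt{pd_*}\,\sigma$. Summing over $j$, we obtain
$$\mathbb E_{\xi'}\|X\|_\star^p\le Nd_*(C\sqrt p\,\sigma)^p .$$
The claim follows because $r\le p$ and $(Nd_*)^{1/p}\le e$. ∎

**Lemma C.2.** *Under [A1], for $\nu=\nu_{y,t}$,*
$$W_1(\mu,\nu)\le t\sqrt{I(\mu\|\nu)},\qquad \mathrm{TV}(\mu,\nu)\le\tfrac12\sqrt{t\,I(\mu\|\nu)}.$$

*Proof.* The measure $\nu$ is $1/t$-strongly log-concave. It therefore satisfies $\mathrm{KL}\le tI/2$ and $W_2^2\le2t\,\mathrm{KL}$ (Bobkov et al., 2001; Bakry et al., 2014). Combine these with $W_1\le W_2$ and Pinsker's inequality. ∎

**Lemma C.3.** *If $p$ satisfies $\alpha$-LSI, then*
$$\mathrm{KL}\big(\mu*\mathcal N(0,tI)\,\|\,p*\mathcal N(0,tI)\big)\le\frac{\mathrm{KL}(\mu\|p)}{1+\alpha t}.$$

*Proof.* For smooth positive densities, this is the forward-step estimate in the proof of Theorem 3 of Chen et al. (2022). In general, first convolve both laws with $\mathcal N(0,t'I)$. This does not increase their divergence, and the new reference law satisfies LSI with constant $\alpha/(1+\alpha t')$. Apply the smooth case for time $t-t'$ and let $t'\downarrow0$. ∎
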